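# Risk Minimization in Finite State Markov Decision Processes: Polyhedrality and Randomization

Claude

*Autonomous unpublished manuscript*

## Abstract

In a discounted Markov decision process with finitely many states and actions, the conditional value-at-risk (CVaR) at any one level is minimized by a deterministic policy. We determine how far this extends to other measures of risk. For irreducible processes the answer is all or nothing. Either one deterministic stationary policy is optimal for every law-invariant convex risk measure, or some such risk measure has an optimal policy while no finite mixture of deterministic policies, even history-dependent ones, is optimal for it.

The proof rests on a description of the compact convex set of attainable distributions, which needs no irreducibility. Its finite-dimensional faces are polytopes, and they occur in every finite dimension up to that of the set. The number of deterministic policies that must be mixed to attain each of its points is, in the worst case, exactly its dimension plus one. We also reduce percentile optimization under finitely many percentile constraints to a finite linear program, and we determine for irreducible processes when the Choquet representation is unique.

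**Keywords:** Markov decision processes, conditional value-at-risk, convex risk measures, attainable distributions, stochastic dominance, faces, randomized policies

## 1 Introduction and Notation

For expected discounted rewards, the theory of finite Markov decision processes (MDPs) rests on a geometric fact: the occupation measures form a polytope whose vertices come from deterministic stationary policies [1]. A measure of risk depends on the whole distribution of the total reward [3, 6], and the relevant object is then the set $\Phi(\nu)$ of attainable distributions. Yang [23] showed that this set is convex and weakly compact and that its extreme points come from deterministic policies, and deduced that CVaR has a deterministic minimizer at each level. That approach leaves open what $\Phi(\nu)$ looks like and how much of it deterministic policies can reach. These questions decide whether the existence theorem survives when several levels matter at once, as they do for a general convex risk measure.

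Earlier results on randomization mostly concern finitely many expectations. For these, finitely many randomizations or finite mixtures of deterministic policies suffice [9, 11, 17], and in atomless models no randomization is needed [10]. It is also known that some risk measures benefit from randomization in suitably chosen problems [5, 7]. These results do not say what happens to the distribution of the reward in a given finite MDP. Counting does not settle the matter, because there is a continuum of deterministic policies. With one state, rewards $0$ and $1$ and discount factor $1/2$, they already attain every possible expected reward.

Our main result (Theorem 3.2 and Corollary 3.1) is a dichotomy for irreducible processes. Unless a single policy minimizes CVaR at all levels, a typical efficient distribution, in the sense of Baire category, is not a finite mixture of deterministic ones. Each such distribution is the unique optimum of a law-invariant convex risk measure. Without irreducibility, the same conflict between levels yields a feasible finite system of CVaR constraints that no deterministic policy satisfies. To our knowledge these results, and the facial structure of $\Phi(\nu)$ behind them, are new.

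Let $(S,A,q,r)$ be an MDP with finite state set $S$, finite action set $A$, transition probabilities $q_{ij}(a)$, rewards $|r(i,a)|\le M$ and discount factor $\beta\in(0,1)$. Let $\Pi$ be the set of history-dependent randomized policies and $\Pi_D$ the set of deterministic ones. The state and action at time $t$ are $X_t$ and $\Delta_t$. With $c=-r$, the loss
$$Z=\sum_{t\ge0}\beta^t c(X_t,\Delta_t)$$
lies in $[\underline M,\overline M]$, where $\overline M=-\underline M=M/(1-\beta)$. For an initial distribution $\nu$ put
$$F^\nu_\pi(x)=P^\nu_\pi(Z\le x),\qquad \Phi(\nu)=\{F^\nu_\pi\mid\pi\in\Pi\},\qquad \Phi_D(\nu)=\{F^\nu_\pi\mid\pi\in\Pi_D\}.$$
We fix $\nu$ and usually omit it. We write $\Phi(i)$ when the initial state is $i$, so that $\Phi=\sum_i\nu(i)\Phi(i)$. The process is *irreducible* if, from every initial state and under every policy, every state is visited with positive probability. This holds, for example, when all $q_{ij}(a)$ are positive.

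A distribution function is identified with its measure and called a *law*, and $\langle u,F\rangle=\int u\,dF$. The weak topology on $\Phi$ is given by the metric $W(F,G)=\int|F(x)-G(x)|\,dx$. Laws in $\Phi_D$ are called *deterministic*, and $\Phi_D^m$ is the set of convex combinations of at most $m$ of them. A *face* is a nonempty closed convex set $E\subset\Phi$ that contains every segment of $\Phi$ whose relative interior it meets.

**Proposition 1.1** [23, Lemmas 2.1, 2.3 and 3.1] *The set $\Pi$ is compact under pointwise convergence, the map $\pi\mapsto F_\pi$ is continuous, and $\Phi$ is compact and convex.*

Since $\Pi_D$ is closed, the sets $\Phi_D$ and $\Phi_D^m$ are compact too.

For $0<\gamma<1$ let
$$\mathrm{CVaR}_\gamma(F)=\frac1{1-\gamma}\int_\gamma^1F^{-1}(p)\,dp ,$$
as in [20]. This is continuous in $F$. We use two orders on laws of losses:
$$F\preceq_1G\iff F(b)\ge G(b)\ \text{ for all }b,\qquad F\preceq_2G\iff \mathrm{CVaR}_\gamma(F)\le\mathrm{CVaR}_\gamma(G)\ \text{ for all }\gamma .$$
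Both are invariant under increasing affine changes of the loss. Put $K=[\underline M,\overline M+1]$. For $d=1,2$ let $\mathcal U_d$ be the set of $u\in C^d(K)$ whose derivatives of orders $1,\dots,d$ are strictly positive. It is an open convex cone in $C^d(K)$.

**Proposition 1.2**

(i) [21, Sections 1.A and 4.A] *For laws on $K$ and $d=1,2$, we have $F\preceq_dG$ if and only if $\langle u,F\rangle\le\langle u,G\rangle$ for all $u\in\mathcal U_d$.*

(ii) [12, Chapter 4], [15] *Every law-invariant convex risk measure on the bounded losses of a standard atomless probability space is nondecreasing for $\preceq_2$.*

A law $G\in\Phi$ is *efficient* for $\preceq_d$ if no other $F\in\Phi$ satisfies $F\preceq_dG$. It is *least* if $G\preceq_dF$ for all $F\in\Phi$. The set of efficient laws is denoted by $\mathrm{Eff}_d$. Our problem is to decide when $\Phi$ and $\mathrm{Eff}_d$ are covered by the sets $\Phi_D^m$.

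Section 2 describes the faces of $\Phi$. Section 3 treats efficient laws and proves the dichotomy. Section 4 deals with percentile constraints and the Choquet representation.

## 2 Faces and Polyhedrality

The arguments of this section use the fact that a late decision can move probability only within a short interval.

For a history $h=(x_0,a_0,\dots,x_t)$ of length $t$, put
$$z_h=\sum_{s<t}\beta^sc(x_s,a_s),\qquad I_h=z_h+\beta^t[\underline M,\overline M].$$
The interval $I_h$ has length $\ell_t=\beta^t(\overline M-\underline M)$ and shrinks when $h$ is extended. Let $\Phi_h$ be the image of $\Phi(x_t)$ under the change of variable $x\mapsto z_h+\beta^tx$. This is the set of possible conditional laws of $Z$ given $h$, and its members are carried by $I_h$. The conditional laws after different histories of the same length can be chosen independently.

Let $\Sigma_T$ be the finite set of rules that assign an action to each history of length less than $T$. For $\sigma\in\Sigma_T$, let $p_\sigma(h)$ be the probability of a history $h$ of length $T$. The policies that begin with $\sigma$ attain the compact convex set
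$$\Phi_\sigma=\sum_{h:\,p_\sigma(h)>0}p_\sigma(h)\,\Phi_h .$$
As in Kuhn's theorem [16], a policy may draw its actions for all histories of length less than $T$ independently and in advance. Hence
$$\Phi=\mathrm{conv}\bigcup_{\sigma\in\Sigma_T}\Phi_\sigma .\tag{1}$$
For a face $E$, the nonempty sets $E\cap\Phi_\sigma$ with $\sigma\in\Sigma_T$ are called its *$T$-cells*.

**Lemma 2.1** *Let $E$ be a face and $T\ge1$.*

(i) *$E$ is the convex hull of its $T$-cells, and every deterministic law in $E$ lies in a $T$-cell.*

(ii) *Each $T$-cell has the form $\sum_hp_\sigma(h)E_{\sigma,h}$ with compact convex sets $E_{\sigma,h}\subset\Phi_h$.*

(iii) *Every extreme point of $E$ is deterministic.*

**Proof:** Part (i) follows from (1) and the definition of a face.

For (ii), consider the tuples $(G_h)\in\prod_h\Phi_h$ with $\sum_hp_\sigma(h)G_h\in E$. They form a compact convex set. If one coordinate is exchanged between two such tuples, the two resulting laws belong to $\Phi$ and have the same midpoint as the original two. They therefore belong to $E$. It follows that the set of tuples is the product of its projections.

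By (i), an extreme point of $E$ lies in some $\Phi_\sigma$ with $\sigma\in\Sigma_T$, for every $T$. This set has diameter at most $\ell_T$ and contains a deterministic law. Since $\Phi_D$ is closed, (iii) follows. □

Part (iii) is Lemma 3.2 of [23]. We have included a proof because the argument there splits the measure on paths, and different path measures can give the same law.

A *box* is a product of compact intervals, some of which may be points.

**Lemma 2.2** *Let $J_1,\dots,J_k$ be disjoint compact intervals of positive length, and put $L_i(F)=|J_i|^{-1}\int_{J_i}F(x)\,dx$. If $\ell_T$ is smaller than all gaps between these intervals, then $L=(L_1,\dots,L_k)$ maps every $T$-cell of a face $E$ onto a box. In particular, $L(E)$ is a polytope.*

**Proof:** The functional $L_i$ is constant on $\Phi_h$ unless $I_h$ meets $J_i$, and $I_h$ meets at most one $J_i$. So $L(E_{\sigma,h})$ is a point or a compact segment parallel to a coordinate axis. A sum of such sets is a box. □

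**Lemma 2.3** *Let $\mathcal V$ be a finite-dimensional space of signed measures on $K$ of total mass zero. There is $\delta>0$ such that no nonzero member of $\mathcal V$ is carried by an interval of length at most $\delta$.*

**Proof:** Otherwise there are $\mu_n\in\mathcal V$ of total variation norm $1$, carried by intervals whose lengths tend to $0$. Along a subsequence, the intervals converge to a point and $\mu_n$ converges in norm to some $\mu$. Then $\mu$ has norm $1$ and mass zero, and is carried by one point. This is impossible. □

**Theorem 2.1** *Every finite-dimensional face of $\Phi$ is a polytope and contains only finitely many deterministic laws.*

**Proof:** Let $E$ be such a face. Apply Lemma 2.3 to the span of $E-E$ and take $\ell_T\le\delta$. If $G,G'\in E_{\sigma,h}$, then $p_\sigma(h)(G-G')$ belongs to $E-E$ and is carried by $I_h$, so $G=G'$. Thus every $T$-cell is a point, and Lemma 2.1(i) gives both assertions. □

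For example, no face of $\Phi$ is a disc. The next theorem shows that faces of every admissible finite dimension exist.

**Theorem 2.2** *Let $E$ be a face, possibly of infinite dimension, and let $m$ be an integer with $1\le m\le\dim E$. Then*

(i) *$E\cap\Phi_D^m$ is nowhere dense in $E$;*

(ii) *$E$ contains a face of dimension $m$.*

**Proof:** Let $U\subset\Phi$ be open and meet $E$. We shall find a law in $E\cap U$ outside the closed set $\Phi_D^m$.

*Step 1: choice of coordinates.* Let $B$ be the closed unit ball of $\mathbb R^m$. By contracting an $m$-simplex of $E$ towards a point of $E\cap U$, we obtain an injective affine map $\lambda\mapsto F_\lambda$ from $B$ into $E\cap U$. Choose $\varepsilon>0$ so that $U$ contains every member of $\Phi$ within distance $2\varepsilon$ of some $F_\lambda$.

Choose a grid $b_1<\dots<b_k$ of mesh at most $\varepsilon$, with $b_1\le\underline M$ and $b_k\ge\overline M$, on which the affine map
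$$x(\lambda)=(F_\lambda(b_1),\dots,F_\lambda(b_k))$$
is injective. Let $\Lambda:\mathbb R^k\to\mathbb R^m$ be an affine left inverse of this map. For small $\eta>0$, let $L_i(F)$ and $L'_i(F)$ be the means of $F$ over $[b_i,b_i+\eta]$ and $[b_i+2\eta,b_i+3\eta]$, respectively. Put $Q=(L,L')(E)\subset\mathbb R^{2k}$.

*Step 2: a family of minimizers.* For $\lambda\in B$, minimize
$$\Gamma_\lambda(y,y')=\sum_i(y'_i-y_i)+\tfrac12|y-x(\lambda)|^2$$
over $Q$. By strict convexity in $y$, all minimizers have the same first component $y(\lambda)$. By compactness, $y(\lambda)$ is continuous.

The sum in $\Gamma_\lambda$ is nonnegative on $Q$. By right continuity of distribution functions, the value of $\Gamma_\lambda$ at $(L,L')(F_\lambda)$ tends to $0$ with $\eta$. This convergence is uniform in $\lambda$, since $F_\lambda$ is affine in $\lambda$. Hence
$$\zeta:=\max_{\lambda\in B}|y(\lambda)-x(\lambda)|\to0\qquad(\eta\to0).$$
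Suppose $F\in E$ and $L(F)=y(\lambda)$. On $[b_i+\eta,b_{i+1}]$ we have $L_i(F)\le F\le L_{i+1}(F)$, so there
$$|F-F_\lambda|\le\zeta+F_\lambda(b_{i+1})-F_\lambda(b_i).$$
Integration gives $W(F,F_\lambda)\le k\eta+\zeta(b_k-b_1)+\varepsilon$.

We now fix $\eta$ so small that every such $F$ lies in $U$, that $\zeta<1$, and that $|\Lambda y(\lambda)-\lambda|\le1/2$ on $B$. For $|z|\le1/2$, the map $\lambda\mapsto z+\lambda-\Lambda y(\lambda)$ sends $B$ into itself. By Brouwer's theorem it has a fixed point. Thus the points $\Lambda y(\lambda)$ fill the ball of radius $1/2$.

*Step 3: proof of (i).* Take $T$ as in Lemma 2.2 for the $2k$ intervals, and let $N$ be the finite set of vertices of the resulting boxes. Finitely many sets of dimension less than $m$ cannot cover a ball of $\mathbb R^m$. We can therefore choose $\lambda$, and a minimizer $p$ of $\Gamma_\lambda$, such that $p$ is not a convex combination of $m$ points of $N$.

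The point $p$ minimizes the linear form $\nabla\Gamma_\lambda(p)$ over $Q$. The coefficients of this form are $1$ and $y_i(\lambda)-x_i(\lambda)-1$, and none of them is zero. On any box the form is therefore minimized only at a vertex.

Let $F\in E$ satisfy $(L,L')(F)=p$, so that $F\in U$. Suppose $F$ were a convex combination, with positive weights, of at most $m$ deterministic laws. Each of them would lie in $E$, and its image would minimize the form over $Q$. That image lies in one of the boxes, so it would belong to $N$. This contradicts the choice of $p$.

*Step 4: proof of (ii).* We use an argument of Dubins [8]. Choose $F$ extreme in the compact convex set $\{G\in E\mid(L,L')(G)=p\}$, and put
$$\mathcal V=\{\mu\mid F\pm t\mu\in E\text{ for some }t>0\}.$$
This is a linear space. Extremality makes $(L,L')$ injective on it, so its dimension is at most $2k$. The set $E\cap(F+\mathcal V)$ is then closed and is the smallest face containing $F$. If its dimension were less than $m$, Carathéodory's theorem and Lemma 2.1(iii) would give $F\in\Phi_D^m$. By Theorem 2.1 it is thus a polytope of dimension at least $m$, and it has a face of dimension $m$. □

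Consequently Carathéodory's bound is attained in every process.

**Corollary 2.1** *We have $\Phi=\Phi_D^m$ if and only if $m>\dim\Phi$. In particular, $\Phi_D=\Phi$ only when all policies have the same law. If every state can be reached from every state under some policy, then $\Phi$ is a point or has infinite dimension.*

**Proof:** The first assertion follows from Carathéodory's theorem, Lemma 2.1(iii) and Theorem 2.2(i).

If $\Phi$ is not a point, some $\Phi(i)$ is not a point. Under the last hypothesis, $i$ can be reached at arbitrarily late times. So $\Phi-\Phi$ has nonzero members carried by arbitrarily short intervals, and Lemma 2.3 excludes finite dimension. □

## 3 Efficiency and Randomization

The laws found in Section 2 might all be dominated, and so be of no interest to a decision maker. We now show that randomization is also needed on the efficient set. Fix $d\in\{1,2\}$. For $u\in\mathcal U_d$, let $E(u)$ be the face on which $\langle u,\cdot\rangle$ attains its minimum over $\Phi$.

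The density assertion in the first lemma is a version of the theorem of Arrow, Barankin and Blackwell [2].

**Lemma 3.1** *The set $\mathrm{Eff}_d$ is a $G_\delta$ subset of $\Phi$. The faces $E(u)$, $u\in\mathcal U_d$, are contained in it, and their union is dense in it.*

**Proof:** The complement of $\mathrm{Eff}_d$ is the union over $k\ge1$ of the closed sets
$$\{G\in\Phi\mid F\preceq_dG\text{ and }W(F,G)\ge1/k\text{ for some }F\in\Phi\}.$$

Let $G\in E(u)$, and let $F\in\Phi$ satisfy $F\preceq_dG$. The linear form $\langle\cdot,G-F\rangle$ is nonnegative on the open set $\mathcal U_d$ and vanishes at $u$. So it is zero, and $F=G$.

Finally, let $U$ be an open neighbourhood of an efficient law $G$. By compactness there are $f_1,\dots,f_k\in\mathcal U_d$ such that $\max_j\langle f_j,F-G\rangle>0$ for all $F\in\Phi\setminus U$. A minimizer of this maximum over $\Phi$ lies in $U$. By the minimax theorem it belongs to $E(u)$ for some convex combination $u$ of the $f_j$. □

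Let $J_1,\dots,J_k$ be disjoint compact intervals in $K$. We call $u\in C^d(K)$ *adapted* to them if $u^{(d)}$ is affine on each $J_i$ and constant on each component of their complement. Adapted functions form a linear space. Any finitely many members of $C^d(K)$ can be approximated in $C^d(K)$ by functions adapted to one family: take every second interval of a fine grid, approximate the $d$-th derivatives uniformly, and integrate.

The first two steps of the next proof follow Jaquette's treatment of moment optimality and exponential utility [13, 14].

**Lemma 3.2** *Let $\mathcal K\subset\mathcal U_d$ be compact in $C^d(K)$ and consist of functions adapted to $J_1,\dots,J_k$. There is a finite set $N\subset\Phi$ that meets $E(u)$ for every $u\in\mathcal K$.*

**Proof:** *Step 1: elimination of actions.* We define nonempty sets $A=A_0(i)\supset\dots\supset A_d(i)$ and numbers $V_0(i)=1,V_1(i),\dots,V_d(i)$. A *$j$-policy* is one for which $\Delta_t\in A_j(X_t)$ for all $t$ almost surely. The construction ensures that every $j$-policy started at $i$ has $l$-th moment $V_l(i)$ for all $l\le j$.

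Suppose this holds for $j-1$, and put
$$c_j(i,a)=\sum_{l<j}\binom jl c(i,a)^{j-l}\beta^l\sum_{i'}q_{ii'}(a)V_l(i').$$
Repeated use of the binomial formula shows that, under a $(j-1)$-policy, the expectation of $Z^j$ equals that of $\sum_t\beta^{jt}c_j(X_t,\Delta_t)$. Minimizing it is an ordinary discounted problem with action sets $A_{j-1}(i)$. Let $V_j$ be its value, and let $A_j(i)$ consist of the actions attaining the minimum in its optimality equation. Every $j$-policy then has $j$-th moment $V_j(i)$. Moreover, there is $g_j>0$ such that a $(j-1)$-policy whose first action is outside $A_j(i)$ has $j$-th moment at least $V_j(i)+g_j$.

*Step 2: late actions.* We show by induction that there is $T_j$ such that every policy with law in $E(u)$, $u\in\mathcal K$, almost surely uses only actions in $A_j$ from time $T_j$ on. Take $T_0=0$.

Suppose such a policy, with positive probability, reaches a history $h$ of length $t\ge T_{j-1}$ and then chooses $a\notin A_j(x_t)$. Let $G$ be the conditional law of $\beta^{-t}(Z-z_h)$ given $(h,a)$. Let $G'$ be the law of a $j$-policy started at $x_t$. Their moments of order less than $j$ agree, so Taylor's formula gives
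$$\int u(z_h+\beta^tx)\,d(G-G')(x)\ \ge\ \frac{\beta^{jt}}{j!}\Big(g_j\,u^{(j)}(z_h)-o(1)\Big)\qquad(t\to\infty).$$
By compactness of $\mathcal K$, the error term is uniform and $u^{(j)}$ has a positive lower bound. The right side is therefore positive for all $t$ beyond some $T_j\ge T_{j-1}$. For such $t$, replacing $G$ by $G'$ would strictly lower the expectation of $u(Z)$. The replacement is feasible because $\Phi_h$ is convex. This proves the claim.

*Step 3: the finite set.* Take $T\ge T_d$ with $\ell_T$ smaller than the gaps between the $J_i$. Let $\Phi_h^*\subset\Phi_h$ be the compact set of laws obtained by continuing with a $d$-policy. By Step 2 and the argument for (1),
$$\min_{F\in\Phi}\langle u,F\rangle=\min_{\sigma\in\Sigma_T}\sum_hp_\sigma(h)\min_{G\in\Phi_h^*}\langle u,G\rangle\qquad(u\in\mathcal K).$$
Fix functions $\psi_i$ with $\psi_i^{(d)}(x)=|J_i\cap(-\infty,x]|$. The interval $I_h$ meets at most one $J_i$. On $I_h$, each $u\in\mathcal K$ is therefore a polynomial of degree at most $d$, plus a multiple of the corresponding $\psi_i$ if there is one. The polynomial has the same integral under all laws in $\Phi_h^*$.

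Hence the inner minimum is attained at one of two laws that do not depend on $u$: a minimizer and a maximizer of $\langle\psi_i,\cdot\rangle$ on $\Phi_h^*$. Combining these choices over all $h$ and $\sigma$ gives $N$. □

The next lemma produces one more tie between optimal laws while $n$ linear constraints are held fixed.

**Lemma 3.3** *Let $n\ge0$, let $w_0,w_1,v_1,\dots,v_n\in C^d(K)$, $y\in\mathbb R^n$ and $R>0$, and let $U\subset\Phi$ be open. For $0\le s\le1$ and $\theta\in\Theta=[-R,R]^n$ put $w_s=(1-s)w_0+sw_1$, $v(F)=(\langle v_j,F\rangle)_{j\le n}$, and*
$$\Psi_s(F)=\langle w_s,F\rangle+R\,\|v(F)-y\|_1,\qquad D_s(\theta)=\min_{F\in\Phi}\big\{\langle w_s,F\rangle+\theta\cdot(v(F)-y)\big\}.$$
*Suppose that*

(i) *$w_s+\theta\cdot v\in\mathcal U_d$ for all $s$ and all $\theta\in\Theta$;*

(ii) *for all $s$, every minimizer of $\Psi_s$ on $\Phi$ lies in $U$;*

(iii) *$D_s(\theta)<D_s(0)$ for all $s$ and all boundary points $\theta$ of $\Theta$ (this is void if $n=0$);*

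(iv) *$\Psi_0$ and $\Psi_1$ have no common minimizer on $\Phi$.*

*Then some face $E(w)$, $w\in\mathcal U_d$, meets $U$ and has dimension at least $n+1$.*

**Proof:** By compactness, the four hypotheses persist under small changes of $y$ and small changes of $w_0,w_1,v_j$ in $C^d(K)$. We may thus assume that these functions are adapted to one family of intervals. Apply Lemma 3.2 to the set of all $w_s+\theta\cdot v$, and let $C$ be the convex hull of the resulting set $N$. Since $N$ does not depend on $y$, we may also assume, when $n\ge1$, that
$$y\text{ is not a convex combination of }n\text{ points of }v(N).\tag{2}$$

The minimum defining $D_s$ is unchanged when $\Phi$ is replaced by $C$. The minimax theorem therefore gives
$$\min_\Phi\Psi_s=\max_\Theta D_s=\min_C\Psi_s .$$
Let $\theta_s$ maximize $D_s$. By (iii) it is interior to $\Theta$. For a minimizer $F$ of $\Psi_s$,
$$\Psi_s(F)\ge\langle w_s,F\rangle+\theta_s\cdot(v(F)-y)\ge D_s(\theta_s)=\Psi_s(F).$$
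Equality throughout shows that $v(F)=y$ and $F\in E(w_s+\theta_s\cdot v)$. In particular, the minimizers of $\Psi_s$ on $C$ are the minimizers of $\langle w_s,\cdot\rangle$ on the polytope $C_y=\{F\in C\mid v(F)=y\}$.

Suppose this minimizer were unique for every $s$. The sets of $s$ for which the different vertices of $C_y$ are optimal would form a finite partition of $[0,1]$ into closed sets. One vertex would then be optimal for all $s$, contrary to (iv). So for some $s$ there are two distinct minimizers $F,F'\in C_y$.

Put $w=w_s+\theta_s\cdot v$ and $C'=C\cap E(w)$. Then $C'$ is the convex hull of a subset of $N$, and it contains $F$ and $F'$. By (2) and Carathéodory's theorem, $v(C')$ has dimension $n$. Since $v(F)=v(F')$, the dimension of $C'$ is at least $n+1$. Finally, $F\in U$ by (ii). □

The case $n=0$ gives a dichotomy for arbitrary finite processes.

**Theorem 3.1** *For $d=1,2$, exactly one of the following holds.*

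(a) *$\Phi$ has a least law for $\preceq_d$, and this law is deterministic.*

(b) *$\mathrm{Eff}_d$ contains a one-dimensional face, only finitely many of whose points are deterministic.*

**Proof:** If some $E(u)$ is not a point, then (b) follows from Theorems 2.1 and 2.2 and Lemma 3.1. If all the $E(u)$ are points, Lemma 3.3 with $n=0$ and $U=\Phi$ shows that they coincide. Their common member is least by Proposition 1.2(i), and deterministic by Lemma 2.1(iii). The cases exclude each other because a least law is the only efficient law. □

In an irreducible process a conflict between criteria recurs at every scale. To exploit it we must bend $u$ sharply on a short interval. For convex $u$, such a bend generally alters the function far from that interval and destroys the existing ties. We avoid this by placing the bend at the lower end of the support of the optimal laws.

**Lemma 3.4** *Suppose the process is irreducible and $\Phi$ has no least law for $\preceq_d$. If $u\in\mathcal U_d$ and $E(u)$ has finite dimension $n$ and meets an open set $U$, then some $E(w)$, $w\in\mathcal U_d$, meets $U$ and has dimension at least $n+1$.*

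**Proof:** Since $\Phi=\sum_i\nu(i)\Phi(i)$, there is a state $i^*$ for which $\Phi(i^*)$ has no least law.

*Step 1: coordinates on $E(u)$.* Choose $G\in U$ in the relative interior of $E(u)$, and let $b$ be the smallest point of its support. Every law in $E(u)$ is at most a constant multiple of $G$ as a measure, so it is carried by $[b,\overline M]$.

Take $\delta\le1$ from Lemma 2.3 for the span of $E(u)-E(u)$. If a member of this span annihilates all smooth functions vanishing on $(-\infty,b+\delta]$, it is carried by $[b,b+\delta]$ and is therefore zero. So there are $n$ such functions $v_1,\dots,v_n$ for which $v$ is injective on $E(u)$.

Put $y=v(G)$. Then $v(E(u))$ contains a cube $y+[-\kappa,\kappa]^n$ with $\kappa>0$. Choose $R>0$ so that $u+\theta\cdot v\in\mathcal U_d$ for all $\theta\in[-R,R]^n$, and put $w_0=u$. In the notation of Lemma 3.3, $G$ is the unique minimizer of $\Psi_0$.

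*Step 2: a conflict near $b$.* Let $0<\eta<\delta$, and let $\pi$ have law $G$. Since $P_\pi(Z<b+\eta/2)>0$, some sufficiently long history of positive probability has its interval inside $(-\infty,b+\eta)$. By irreducibility it extends to a history $h$ of positive probability that ends in $i^*$. The right endpoint $e$ of $I_h$ satisfies $b\le e<b+\eta$.

The conditional law $G_h$ of $Z$ given $h$ is not least in $\Phi_h$. Hence there are $G'_h\in\Phi_h$ and $f\in\mathcal U_d$ with
$$\langle f,G'_h\rangle<\langle f,G_h\rangle.\tag{3}$$

*Step 3: the function $w_1$.* Choose $\alpha>0$ with $\alpha f'<u'$ on $K$. Let $w_1'$ equal $\alpha f'$ to the left of $e$ and $u'$ to the right of $b+\eta$. If $d=1$, join the two pieces linearly. If $d=2$, join them so that $w_1'$ is $C^1$ with positive derivative, which is possible because $\alpha f'(e)<u'(b+\eta)$. Normalize by $w_1(b+\eta)=u(b+\eta)$.

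Then $w_1\in\mathcal U_d$ and $0<w_1'\le\|u'\|_\infty$. The difference $w_1-u$ vanishes to the right of $b+\eta$ and is decreasing to the left of $e$. With $\varepsilon=\eta\|u'\|_\infty$, it follows that for all $s\in[0,1]$,
$$w_s\ge u-\varepsilon\ \text{ on }K,\qquad w_s\le u+\varepsilon\ \text{ on }[b,\overline M].\tag{4}$$

*Step 4: the hypotheses of Lemma 3.3.* The function $w_s+\theta\cdot v$ equals $w_s$ to the left of $b+\delta$ and $u+\theta\cdot v$ to the right. This gives (i).

By (4), a minimizer $F$ of $\Psi_s$ satisfies $\Psi_0(F)\le\Psi_0(G)+2\varepsilon$. Since $G$ is the unique minimizer of $\Psi_0$, this gives (ii) when $\eta$ is small.

Also by (4), $D_s(0)\ge\langle u,G\rangle-\varepsilon$. For a boundary point $\theta$ of $\Theta$, some $F\in E(u)$ has $\theta\cdot(v(F)-y)\le-\kappa R$, and so
$$D_s(\theta)\le\langle u,G\rangle+\varepsilon-\kappa R .$$
This gives (iii) when $2\varepsilon<\kappa R$.

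Finally, replace $G_h$ by $G'_h$ after the history $h$. The value of $v$ is unchanged, since the $v_j$ vanish on $I_h$. The integral of $w_1$ strictly decreases by (3), since $w_1-\alpha f$ is constant on $I_h$. Thus $G$ does not minimize $\Psi_1$, which gives (iv). □

We can now prove the main theorem.

**Theorem 3.2** *Let the process be irreducible and let $d\in\{1,2\}$. Exactly one of the following holds.*

(a) *A deterministic stationary policy attains a least law of $\Phi$ for $\preceq_d$.*

(b) *For every $m$, the set $\mathrm{Eff}_d\cap\Phi_D^m$ is nowhere dense in $\mathrm{Eff}_d$. The efficient laws that are not finite mixtures of deterministic laws form a dense $G_\delta$ subset of $\mathrm{Eff}_d$.*

**Proof:** Suppose first that some policy attains a least law. After each history $h$ of positive probability its conditional law is least in $\Phi_h$, since otherwise the expectation of some $u\in\mathcal U_d$ could be lowered. By irreducibility, every $\Phi(i)$ therefore has a least law $G_i$. By Theorem 3.1, $G_i$ is attained by a deterministic policy. Let $g(i)$ be the first action of that policy.

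The conditional laws of this policy after one step are again least. Hence $G_i$ is the law of $c(i,g(i))+\beta Y$, where $Y$ has law $\sum_jq_{ij}(g(i))G_j$. Iterating this identity shows that $G_i$ is the law of the stationary policy $g$ started at $i$. So $g$ attains the least law $\sum_i\nu(i)G_i$. Thus (a) holds, and (b) fails because $\mathrm{Eff}_d$ is one deterministic law.

Suppose now that there is no least law. Fix $m$ and an open set $U$ meeting $\mathrm{Eff}_d$. By Lemma 3.1, some $E(u)$ meets $U$. After at most $m$ applications of Lemma 3.4, we may assume that its dimension is at least $m$, possibly infinite. Theorem 2.2(i) then gives a law in $E(u)\cap U$ outside $\Phi_D^m$, and this law is efficient. As $\Phi_D^m$ is closed, the first part of (b) follows.

By Lemma 3.1, $\mathrm{Eff}_d$ is nonempty and completely metrizable. The second part of (b) is now Baire's theorem. □

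To express this in terms of risk measures, define for $G\in\Phi$
$$\rho_G(F)=\sup_{0<\gamma<1}\big\{\mathrm{CVaR}_\gamma(F)-\mathrm{CVaR}_\gamma(G)\big\}.$$
This is a law-invariant convex risk measure, an adjusted expected shortfall in the sense of [4].

**Corollary 3.1** *If some policy minimizes $\mathrm{CVaR}_\gamma$ for all $\gamma$ at once, then one deterministic policy is optimal for every law-invariant convex risk measure. It can be taken stationary if the process is irreducible. If no policy minimizes all levels at once, then the following hold.*

(i) *There is a feasible finite system of constraints $\mathrm{CVaR}_{\gamma_j}(F_\pi)\le\alpha_j$ that no deterministic policy satisfies.*

(ii) *If the process is irreducible, then for every $m$ there is such a system that no mixture of $m$ deterministic policies satisfies.*

(iii) *If the process is irreducible, then some $\rho_G$ has an optimal policy, but no finite mixture of deterministic policies is optimal for it.*

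**Proof:** The first assertions follow from Theorems 3.1 and 3.2 with $d=2$, and Proposition 1.2(ii).

Let $G\in\mathrm{Eff}_2\setminus\Phi_D^m$. The open sets $\{F\mid\mathrm{CVaR}_\gamma(F)>\mathrm{CVaR}_\gamma(G)\}$ cover the compact set $\Phi_D^m$. A finite subcover gives a system that $G$ satisfies and that every member of $\Phi_D^m$ violates. Such a law $G$ exists for $m=1$ by Theorem 3.1, and for every $m$ in the irreducible case by Theorem 3.2.

For (iii), take an efficient $G$ outside all the $\Phi_D^m$. We have $\rho_G(G)=0$, and $\rho_G(F)\le0$ means $F\preceq_2G$. So $G$ is the unique minimizer of $\rho_G$ on $\Phi$. □

A policy that is deterministic from some fixed time on is a finite mixture of deterministic policies, by the argument for (1). Every optimal policy in (iii) must therefore randomize at arbitrarily late times.

**Example 3.1** Let $S=A=\{0,1\}$, $q_{i1}(0)=1/4$, $q_{i1}(1)=3/4$ and $r(i,a)=i-\kappa a$, where $0<\kappa<\beta/2$. The process is irreducible. Action $1$ costs $\kappa$ and adds $\beta/2$ to the expected discounted reward. So the expected reward is maximized only by always choosing action $1$, and the essential supremum of the loss is then larger than when action $0$ is always chosen. A least law for $\preceq_2$ would minimize both the mean and the essential supremum, so there is none. Parts (i)–(iii) of Corollary 3.1 thus hold already with two states and two actions, for every discount factor.

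## 4 Further Results

We first consider, for distinct thresholds $b_0,\dots,b_k$, the problem
$$\text{maximize }F_\pi(b_0)\quad\text{subject to}\quad F_\pi(b_i)\ge p_i\quad(1\le i\le k).\tag{5}$$
Randour, Raskin and Sankur [19] treat such constraints approximately, by truncating the horizon. When all the constraints concern the same discounted loss, there is an exact reduction.

**Theorem 4.1** *Let $\ell_T<\min_{i\ne j}|b_i-b_j|$. For each $\sigma\in\Sigma_T$ there is a deterministic law $F_\sigma$ that maximizes $F(b_0),\dots,F(b_k)$ simultaneously over $\Phi_\sigma$. Problem (5) is equivalent to the finite linear program obtained by restricting it to mixtures of the $F_\sigma$.*

*If $k=1$, then for all but finitely many feasible $p_1$ at which the constraint lowers the optimal value, no deterministic policy is optimal.*

**Proof:** For a history $h$ of length $T$, the interval $I_h$ contains at most one threshold $b_i$, and the values at the other thresholds are constant on $\Phi_h$. The map $G\mapsto G(b_i)$ is affine and upper semicontinuous, so its maximizers form a face of $\Phi_h$. By Lemma 2.1(iii), applied to $\Phi(x_T)$, a deterministic continuation attains the maximum. These continuations define $F_\sigma$. By (1), every law is matched or exceeded at all the thresholds by a mixture of the $F_\sigma$.

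Let $k=1$. The optimal value is concave and nonincreasing in $p_1$, so it is strictly decreasing wherever it is below the unconstrained value. If a deterministic law in $\Phi_\sigma$ is optimal, then $F_\sigma$ is feasible and optimal too, so the value is $F_\sigma(b_0)$. In the strictly decreasing range this happens for only finitely many $p_1$. □

The coefficients of the linear program are finite weighted sums of optimal values of single-threshold problems, of the kind studied in [22].

In [23, Lemma 3.3], every attainable law is represented by a probability measure on the extreme points of $\Phi$. For irreducible processes we can say exactly when this measure is unique. Let $P(D)$ denote the set of all laws on $D$.

**Theorem 4.2** *Let the process be irreducible. Every law in $\Phi$ has a unique representing measure if and only if $\Phi$ is a point or $\Phi=P(D)$ for some compact set $D\subset\mathbb R$.*

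**Proof:** Sufficiency is clear. Suppose that $\Phi$ has neither form.

By Mazur's theorem, a continuous concave function on a separable Banach space is Gâteaux differentiable on a dense set [18]. Applied to $u\mapsto\min_{F\in\Phi}\langle u,F\rangle$, it shows that the $u\in C(K)$ with a unique minimizer are dense. Let $\mathcal X$ be the set of these minimizers. By separation, $\Phi$ is the closed convex hull of $\mathcal X$. So some member of $\mathcal X$ is not a point mass, and it charges two open intervals at positive distance from each other.

Let $U$ be the open set of laws charging both intervals, and take $T$ with $2\ell_T$ less than their distance. Finitely many closed sets $\Phi_\sigma$ cover $\mathcal X\cap U$. After shrinking $U$, we may therefore assume that $\emptyset\ne\mathcal X\cap U\subset\Phi_\sigma$ for one $\sigma\in\Sigma_T$.

Take $G=\sum_hp_\sigma(h)G_h$ in $\mathcal X\cap U$, the unique minimizer for some $u$. Two histories $h_1,h_2$ in this sum have disjoint intervals. Some $\Phi(i^*)$ is not a point, and every continuation reaches $i^*$ at arbitrarily late times with positive probability. Hence, given $\varepsilon>0$, there are nonzero signed measures $\mu_1,\mu_2$ of mass zero such that $G_{h_j}+\mu_j\in\Phi_{h_j}$ and $\mu_j$ is carried by a subinterval of $I_{h_j}$ on which $u$ oscillates by less than $\varepsilon$.

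Thus $|\langle u,\mu_j\rangle|<\varepsilon\|\mu_j\|$, where $\|\cdot\|$ is the total variation norm. As the two supports are disjoint, there is a continuous $\tilde u$ with $\|\tilde u-u\|_\infty<2\varepsilon$ and $\langle\tilde u,\mu_j\rangle<0$ for $j=1,2$. We may assume that $\tilde u$ has a unique minimizer $G'$.

For small $\varepsilon$ we have $G'\in\mathcal X\cap U$, so $G'=\sum_hp_\sigma(h)G'_h$. Each $G'_h$ minimizes $\langle\tilde u,\cdot\rangle$ on $\Phi_h$, so $G'_{h_j}\ne G_{h_j}$. The measures
$$\tau_j=p_\sigma(h_j)(G'_{h_j}-G_{h_j})\qquad(j=1,2)$$
are nonzero and have disjoint supports. At least one of them, say $\tau_1$, is therefore not a multiple of $G'-G$.

Both $G+\tau_1$ and $G'-\tau_1$ belong to $\Phi$, and the first is not on the segment $[G,G']$. The average of representing measures for these two laws represents $(G+G')/2$. It differs from the representing measure that puts mass $1/2$ on each of the extreme points $G$ and $G'$. □

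## 5 Concluding Remarks

The existence of deterministic optimal policies for one level of CVaR extends to all law-invariant convex risk measures exactly when the levels share an optimal policy. For an irreducible process, any conflict between levels produces a convex risk measure for which no finite mixture of deterministic policies is optimal.

Irreducibility cannot simply be dropped from Theorem 3.2: a single choice between two incomparable lotteries, followed by absorption, makes $\Phi$ a segment. The results concern exact optimality, and finite mixtures remain weakly dense in $\Phi$. The risk measure in Corollary 3.1(iii) is convex but in general not coherent. We have not determined which processes require infinitely many deterministic policies for some coherent risk measure.
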